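\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\minp}{(\min,+)}
\newcommand{\R}{\mathbf{R}}
\newcommand{\om}{\otimes}
\newcommand{\K}{\mathcal{K}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\adp}{adp}
\DeclareMathOperator{\cov}{cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Approximate Dynamic Programming for Concave Value Functions:\\
the $\minp$ Projection is the Best Nonexpansive Scheme,\\
and Optimal Transport Gives a Near-Optimal Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

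\begin{document}
\maketitle

\begin{abstract}
We ask how well a projected Bellman equation with $k$ parameters can approximate the optimal value function of a discounted Markov Decision Process in the $L_\infty$-norm. The projection is fixed in advance, and the value function is only known to lie in a given class. Suppose that the class has bounded oscillation and is closed under infima and addition of constants. We show that every scheme whose encoder and decoder are $L_\infty$-nonexpansive, linear or not, is then matched by a shifted $\minp$ projection with $k$ basis functions.

We next consider concave functions on a convex body $X\subset\R^d$ with slopes in a convex body $P$. Put $\eps_k=(|X||P|/\omega_d^2)^{1/d}k^{-2/d}$, where $\omega_d$ is the volume of the unit ball. Every $\minp$ basis of $k$ arbitrary functions has worst-case approximation error at least $2^{-2/d}\eps_k$. A basis built from optimal transport between $X$ and $-P$ has error at most $(\theta_d^{2/d}+o(1))\eps_k$ as $k\to\infty$, where $\theta_d$ is the sphere covering density. The two constants differ by a factor $1+O(\log d/d)$. No scheme with a continuous encoder has error below $(1/4-o(1))\eps_k$. Finally, for symmetric $P$ and at every accuracy, the number of $\minp$ basis functions needed is, up to a factor $C^d$, the square root of the number of parameters needed by linear nonexpansive schemes such as aggregation and interpolation.
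\end{abstract}

\section{Introduction}
A Markov Decision Process (MDP) models a controller who acts on a randomly evolving state and collects rewards. When rewards are discounted by $\alpha\in(0,1)$, the optimal value function $J^*$ is the fixed point of the Bellman operator $T$. Good decisions can be read off from any function that is close to $J^*$ in the $L_\infty$-norm.

A table of $J^*$ has size exponential in the number of state variables. Approximate Dynamic Programming (ADP) replaces the table by $k$ parameters. An \emph{encoder} $E$ maps functions to $\R^k$, a \emph{decoder} $D$ maps them back, and one solves the Projected Bellman Equation (PBE)
\begin{align}\label{pbe}
\tilde J=DET\tilde J .
\end{align}
In conventional linear function approximation, $Dr=\Phi r$ and $E$ is a least squares fit. This pair can expand $L_\infty$ distances, and the iteration for \eqref{pbe} may then diverge. The standard remedy is to take $E$ and $D$ nonexpansive, as in state aggregation, simplicial interpolation and kernel averaging (\cite{Gordon,TVR}).

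Lakshminarayanan and Bhatnagar \cite{LB} proposed a nonexpansive scheme of another kind. Their decoder is $\Phi\om r=\min_j(\phi_j+r(j))$, and $DE$ is the projection $\Pi_M$ onto the $\minp$ span of the basis functions $\phi_1,\dots,\phi_k$. For the solution of the resulting $\minp$ PBE (MPPBE) they proved
\begin{align}\label{lbbound}
\|\tilde J-J^*\|_\infty\le\frac{2}{1-\alpha}\inf_r\|J^*-\Phi\om r\|_\infty .
\end{align}
They left open how to choose the basis, and which architecture suits a given problem. The bound \eqref{lbbound} holds for every basis and so settles neither question.

In this paper we treat both questions in the minimax sense. Let $X,P\subset\R^d$ be convex bodies, and suppose we know only that $J^*$ is concave on $X$ with slopes in $P$. Concavity holds, for instance, when the dynamics are affine and the rewards are concave. Write $|\cdot|$ for volume and $\omega_d$ for the volume of the Euclidean unit ball $B$, and put
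\begin{align}\label{epsk}
\eps_k=\Big(\frac{|X|\,|P|}{\omega_d^2}\Big)^{1/d}k^{-2/d}.
\end{align}
Our main result is that
\begin{align}\label{main}
2^{-2/d}\,\frac{\eps_k}{1-\alpha}\ \le\ \inf_{E,D}\ \sup_{\text{MDP}}\ \|\tilde J-J^*\|_\infty\ \le\ \big(\theta_d^{2/d}+o(1)\big)\frac{\eps_k}{1-\alpha}.
\end{align}
The infimum is over all nonexpansive encoders and decoders with $k$ parameters, and it is unchanged if we allow only $\minp$ projections shifted by a constant. The left inequality holds for every $k$. The right one is for $k\to\infty$ with $X$ and $P$ fixed. The constant $\theta_d$ is the least density of a covering of $\R^d$ by equal balls. Since $\theta_d=O(d\log d)$, the two sides differ asymptotically by a factor $1+O(\log d/d)$.

Approximation by max-plus combinations of quadratics was introduced for deterministic control in \cite{FM}, and error estimates are given in \cite{AGL}. The closest earlier work is that of Gaubert, McEneaney and Qu \cite{GMQ}. They found the asymptotic error, of order $k^{-2/d}$, for approximating one smooth function by quadratics with a prescribed Hessian. Later work selects basis functions greedily \cite{Bach}, fits their coefficients to samples \cite{LK}, or uses low-rank structure \cite{AGLQ}. Our lower bounds involve no dictionary: the basis functions are arbitrary, but must serve a whole class. The exponent $2/d$ is to be expected from the metric entropy of convex functions \cite{Bron}. What is new, to our knowledge, is the exact optimality of the $\minp$ architecture, the constant in \eqref{main}, the basis that achieves it, and bounds that are uniform over all dimensions and bodies. Our notion of a scheme follows the nonlinear widths of \cite{DHM} and their Lipschitz version in \cite{CDPW}. We require Lipschitz constant $1$, which makes \eqref{pbe} a contraction for every $\alpha$. The contributions are the following.
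\begin{enumerate}
\item On any class of bounded oscillation that is closed under infima and addition of constants, every nonexpansive scheme is matched by a $\minp$ basis of the same size (Theorem~\ref{universal}).
\item For concave functions we bound the error of every basis from below, for every $k$ (Theorem~\ref{lower}).
\item We construct a basis whose size is, as the error tends to zero, within a factor $2\theta_d$ of the least possible (Theorem~\ref{upper}).
\item On the same class, a scheme with a continuous encoder has error at least $(1/4-o(1))\eps_k$. This includes all conventional linear architectures (Theorem~\ref{cont}).
\item For concave Lipschitz functions in any norm, the size of the best $\minp$ basis is the square root of the size of the best linear nonexpansive scheme, up to a factor $C^d$ with $C$ absolute (Theorem~\ref{sqrt}).
\end{enumerate}
Section~\ref{mdp} relates the error of \eqref{pbe} to approximation error, and section~\ref{semi} proves the optimality of the $\minp$ projection. Section~\ref{fenchel} expresses the error on concave functions through the Fenchel transform. The lower bound is in section~\ref{limits} and the construction is in section~\ref{basis}. Section~\ref{compare} compares architectures, and section~\ref{concl} lists what remains open.

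\section{Discounted Reward MDPs and Approximation Schemes}\label{mdp}
Let $S$ be any nonempty set, and let $\ell^\infty(S)$ be the space of bounded real functions on $S$. An MDP on $S$ has a set of actions, a bounded reward $g(s,a)$, and finitely supported transition probabilities $p_a(s,\cdot)$. Finite support serves only to avoid questions of measurability. The Bellman operator
\begin{align*}
(TJ)(s)=\sup_a\Big(g(s,a)+\alpha\sum_{s'}p_a(s,s')J(s')\Big)
\end{align*}
is an $\alpha$-contraction of $\ell^\infty(S)$ with fixed point $J^*$, and $T(J+t)=TJ+\alpha t$ for constants $t$. Everything below also holds if costs are minimized instead.

\begin{definition}
A \emph{scheme} with $k$ parameters is a pair of maps $E\colon\ell^\infty(S)\to\R^k$ and $D\colon\R^k\to\ell^\infty(S)$. We write $R=DE$. The scheme is \emph{nonexpansive} if $E$ and $D$ are both $1$-Lipschitz for the $L_\infty$-norms. For a nonempty class $\K\subset\ell^\infty(S)$, let
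\begin{align*}
\err(R,\K)=\sup_{J\in\K}\|RJ-J\|_\infty,\qquad \adp(R,\K)=\sup\|\tilde J-J^*\|_\infty .
\end{align*}
The last supremum is over all MDPs with discount $\alpha$ and $J^*\in\K$, and all solutions $\tilde J$ of \eqref{pbe}.
\end{definition}

Thus the scheme may depend on $\K$, but not on the particular MDP.

\begin{lemma}\label{fixed}
Let $\K$ be closed under addition of constants. Every scheme has $\adp(R,\K)\ge\err(R,\K)/(1-\alpha)$. For a nonexpansive scheme, \eqref{pbe} has a unique solution and equality holds.
\end{lemma}
\begin{proof}
Fix $J\in\K$ and $y\in S$. Put $\eta=(RJ-J)(y)/(1-\alpha)$ and $J^*=J-\alpha\eta\in\K$. Consider the MDP with one action that moves every state to $y$ and has reward $J^*(s)-\alpha J^*(y)$. Its Bellman operator is $TF=J^*+\alpha(F(y)-J^*(y))$, so its value function is $J^*$. The function $\tilde J=RJ$ has $\tilde J(y)-J^*(y)=\eta$. Hence $T\tilde J=J$, and $\tilde J$ solves \eqref{pbe} with error at least $|\eta|$. Taking the supremum over $J$ and $y$ gives the inequality.

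The rest is the usual contraction argument. If the scheme is nonexpansive, then $RT$ is an $\alpha$-contraction, and
\[
\|\tilde J-J^*\|_\infty\le\|RT\tilde J-RTJ^*\|_\infty+\|RJ^*-J^*\|_\infty\le\alpha\|\tilde J-J^*\|_\infty+\err(R,\K).\qedhere
\]
\end{proof}

\section{Semimodules and Optimality of the $\minp$ Projection}\label{semi}
A \emph{basis function} is a map $\phi\colon S\to\R\cup\{+\infty\}$ that is bounded below and finite somewhere. No regularity is required. A \emph{basis} is a list $\Phi=(\phi_1,\dots,\phi_k)$ of such functions. Its span consists of the functions $\Phi\om r=\min_j(\phi_j+r(j))$ with $r\in\R^k$. The least element of the span that lies above $J$ is (\cite{CGQ,LB})
\begin{align}\label{proj}
\Pi_MJ=\Phi\om r^J,\qquad r^J(j)=\sup_{s\in S}\,(J(s)-\phi_j(s)).
\end{align}

\begin{definition}
The \emph{error} of $\Phi$ on $\K$ is $e(\Phi,\K)=\sup_{J\in\K}\inf_r\|J-\Phi\om r\|_\infty$. The \emph{$\minp$ width} $\delta_k(\K)$ is the infimum of $e(\Phi,\K)$ over all bases of size $k$.
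\end{definition}

\begin{lemma}\label{centre}
For every $J$ we have $\inf_r\|J-\Phi\om r\|_\infty=\frac12\|\Pi_MJ-J\|_\infty$. If $e=e(\Phi,\K)$ is finite, then $EJ=r^J$ and $Dr=\Phi\om r-e$ form a nonexpansive scheme with $\err(R,\K)=e$. The solution of its PBE is the solution of the MPPBE minus the constant $e/(1-\alpha)$.
\end{lemma}
\begin{proof}
If $\|J-\Phi\om r\|_\infty\le\eps$, then $\Phi\om r+\eps\ge J$, so $J\le\Pi_MJ\le J+2\eps$. Conversely, if $J\le\Pi_MJ\le J+2\eps$, then $\Pi_MJ-\eps$ lies in the span and within $\eps$ of $J$. This gives the identity, and also $\err(R,\K)=e$. Suprema and minima of $1$-Lipschitz maps are $1$-Lipschitz, so the scheme is nonexpansive. Finally, if $F=\Pi_MTF$ and $t=e/(1-\alpha)$, then $\Pi_MT(F-t)-e=F-\alpha t-e=F-t$.
\end{proof}

In particular, the shifted scheme has the same greedy policies as the MPPBE.

\begin{definition}
A nonempty class $\K\subset\ell^\infty(S)$ is \emph{inf-closed} if the following hold.
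\begin{enumerate}
\item It is closed under addition of constants.
\item It contains the pointwise infimum of each nonempty subfamily that is uniformly bounded below.
\item There is $\Omega<\infty$ such that $\sup J-\inf J\le\Omega$ for all $J\in\K$.
\end{enumerate}
\end{definition}

Examples are the $1$-Lipschitz functions on a bounded metric space, the monotone functions of oscillation at most $\Omega$ on an ordered set, and the concave classes of section~\ref{fenchel}. In such a class, the value of a function at a state can be recovered from its distance to another member of the class.

\begin{lemma}\label{cone}
Let $\K$ be inf-closed. For each $s\in S$ there is $K_s\in\K$ such that $\|K_s\|_\infty\le\Omega$ and $\sup(K_s-J)=-J(s)$ for all $J\in\K$.
\end{lemma}
\begin{proof}
Let $K_s=\inf\{J\in\K:J(s)=0\}$. The functions in this family have norm at most $\Omega$. Hence $K_s\in\K$, $\|K_s\|_\infty\le\Omega$ and $K_s(s)=0$. For $J\in\K$ we have $K_s\le J-J(s)$, with equality at $s$.
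\end{proof}

\begin{theorem}\label{universal}
Let $\K$ be inf-closed. For every nonexpansive scheme with $k$ parameters there is a basis $\Phi$ of size $k$ with $e(\Phi,\K)\le\err(R,\K)$.
\end{theorem}
\begin{proof}
We may assume that $\eps=\err(R,\K)$ is finite. Let $\K_0=\{J\in\K:\|J\|_\infty\le\Omega\}$ and $L=5\Omega+2\eps+1$. For $s\in S$ and $J\in\K_0$ the function $K_s+L-J$ is nonnegative. Lemma~\ref{cone} therefore gives
\[
\|(K_s+L)-J\|_\infty=L-J(s).
\]
Put $\Delta_j(s,J)=E_j(K_s+L)-E_j(J)$, where $E_j$ is the $j$th coordinate of $E$. The encoder does not increase this distance. The decoder is nonexpansive and recovers both functions within $\eps$. Hence
\begin{align}\label{iso}
L-J(s)-2\eps\ \le\ \max_j|\Delta_j(s,J)|\ \le\ L-J(s).
\end{align}

We now remove the absolute values. As $(s,J)$ ranges over $S\times\K_0$, each $\Delta_j$ varies by at most $4\Omega$. If $j$ attains the maximum in \eqref{iso} at some pair, then $|\Delta_j|>4\Omega$ there, so $\Delta_j$ has the same sign at every pair. When this sign is negative, replace $E_j$ by $-E_j$ in the definition of $\Delta_j$. Then \eqref{iso} holds with $\max_j\Delta_j$ in the middle.

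With these signs, define $\phi_j(s)=L-E_j(K_s+L)$. Subtracting \eqref{iso} from $L$ gives
\[
J(s)\le\min_j\big(\phi_j(s)+E_j(J)\big)\le J(s)+2\eps .
\]
So every $J\in\K_0$ is within $\eps$ of the span of $\Phi$. Every member of $\K$ differs from a member of $\K_0$ by a constant.
\end{proof}

Together with Lemmas~\ref{fixed} and~\ref{centre}, this gives the following.

\begin{corollary}\label{minimax}
Let $\K$ be inf-closed. The infimum of $\adp(R,\K)$ over nonexpansive schemes with $k$ parameters equals $\delta_k(\K)/(1-\alpha)$. The infimum over shifted $\minp$ projections is the same.
\end{corollary}

\section{Fenchel Dual and Concave Value Functions}\label{fenchel}
For nonempty compact $X,P\subset\R^d$, let $\K(X,P)$ consist of the functions
\[
J(x)=\inf_{p\in P}\big(\ip px+b(p)\big),\qquad x\in X,
\]
where $b\colon P\to\R\cup\{+\infty\}$ is bounded below and finite somewhere. This class is inf-closed. For convex $X$, it consists of the concave functions that have a supergradient in $P$ at every point.

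Adding a fixed bounded function $h$ to a class and to a basis leaves the error unchanged. Our results on $\minp$ widths therefore hold equally for $h+\K(X,P)$. The choice $h(x)=c\|x\|_2^2/2$ gives classes of semiconcave functions.

Let $N(X,P,\eps)$ be the least size of a basis with error at most $\eps$ on $\K(X,P)$. We shall compare it with
\[
V(\eps)=\frac{\sqrt{|X|\,|P|}}{\omega_d\,\eps^{d/2}},\qquad\text{so that }V(\eps_k)=k .
\]
For a basis function $\phi$ on $X$, define its Fenchel transform and its \emph{gap} by
\[
\phi^*(p)=\sup_{x\in X}\big(\ip px-\phi(x)\big),\qquad G_\phi(x,p)=\phi(x)+\phi^*(p)-\ip px\ \ge0 .
\]

\begin{lemma}\label{gap}
We have $2e(\Phi,\K(X,P))=\sup_{(x,p)\in X\times P}\min_jG_{\phi_j}(x,p)$. The error on the linear functions $\{\ip p\cdot:p\in P\}$ alone is the same.
\end{lemma}
\begin{proof}
Call the supremum $\gamma$. For $J=\ip p\cdot$, formula \eqref{proj} gives $\Pi_MJ-J=\min_jG_{\phi_j}(\cdot,p)$. By Lemma~\ref{centre}, the error on the linear functions is $\gamma/2$. A general $J\in\K(X,P)$ lies below $\ip p\cdot+b(p)$ for each $p\in P$. Since $\Pi_M$ is monotone and commutes with addition of constants, $\Pi_MJ\le\ip p\cdot+b(p)+\gamma$. The infimum over $p$ gives $\Pi_MJ\le J+\gamma$.
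\end{proof}

Choosing a basis thus amounts to covering $X\times P$ by sets of the form $\{G_\phi\le2\eps\}$. We write $\cov(Y,Z)$ for the least number of translates of $Z$ that cover $Y$.

\begin{lemma}\label{props}
The following hold.
\begin{enumerate}
\item[(a)] $N(X,P,\eps)$ is monotone and subadditive under unions in each of $X$ and $P$. It is unchanged by translating either set, and by replacing $(X,P)$ with $(LX,L^{-\top}P)$ for an invertible matrix $L$.
\item[(b)] Every basis function can be replaced by a finite continuous convex one without increasing its gap on $X\times P$.
\item[(c)] If $G_\phi(x,p)\le2\eps$ and $G_\phi(x',p')\le2\eps$, then $\ip{p-p'}{x-x'}\ge-4\eps$.
\item[(d)] For a positive definite matrix $A$, let $\El_A=\{v:\ip{A^{-1}v}v\le4\eps\}$. Then $N(X,P,\eps)\le\cov(P-AX,\El_A)$, and this bound is achieved by quadratics with Hessian $A$.
\end{enumerate}
\end{lemma}
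\begin{proof}
(a) Restricting $\phi$ to a subset of $X$ does not increase its gap, and extending it by $+\infty$ does not change its gap on $X$. Bases for the parts of a union can therefore be joined. For the invariances use $\phi(\cdot-x_0)$, $\phi+\ip{p_0}\cdot$ and $\phi\circ L^{-1}$.

(b) The function $\bar\phi(x)=\max_{p\in P}(\ip px-\phi^*(p))$ satisfies $\bar\phi\le\phi$ on $X$ and $\bar\phi^*\le\phi^*$ on $P$.

(c) We have $0\le G_\phi(x,p')+G_\phi(x',p)=G_\phi(x,p)+G_\phi(x',p')+\ip{p-p'}{x-x'}$.

(d) For $\phi(x)=\frac12\ip{Ax}x+\ip qx$, taking the supremum in $\phi^*$ over all of $\R^d$ gives $G_\phi(x,p)\le\frac12\ip{A^{-1}v}v$ with $v=p-Ax-q$. Let $q$ run over the centres of a covering.
\end{proof}

When $X$ and $P$ have matching shapes, this lemma already determines the width closely.

\begin{example}\label{ex}
Let $X$ be a convex body and $P=-AX$ with $A$ positive definite. Measure distances in the norm $\ip{Ax}x^{1/2}$, and let $\varrho_k$ be the least radius with which $k$ balls cover $X$. Since $P-AX=-2AX$, part (d) gives $\delta_k\le\varrho_k^2$. In the other direction, apply part (c) to the pairs $(x,-Ax)$. A basis with error $\eps$ then covers $X$ by $k$ sets of diameter at most $2\sqrt\eps$. A ball has the largest volume among sets of a given diameter, so $k\ge V(\eps)$. Hence
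\[
\eps_k\le\delta_k(\K(X,P))\le\varrho_k^2 .
\]
For intervals the two sides agree, and $\delta_k=|X||P|/(4k^2)$. For $X=P=B$, a ball of radius $t\ge1$ can be covered by $Cd^{5/2}t^d$ unit balls \cite{Rog63}. So $\delta_k=(1+O(\log d/d))\,k^{-2/d}$, uniformly in $k\ge1$.
\end{example}

\section{Approximation Limits for Arbitrary Bases}\label{limits}
The lower bound in Example~\ref{ex} is a fooling set argument, as in communication complexity \cite{KN}. For general $X$ and $P$ we replace $x\mapsto-Ax$ by an optimal transport map. This choice is suggested by \cite{KMW}, where graphs of optimal maps are shown to maximize volume in a pseudo-Riemannian metric. Volume products have been used in a related way in the approximation of convex bodies by polytopes \cite{NNR}.

We need the following classical results. The polar of $K$ is $K^\circ=\{v:\ip uv\le1\text{ for all }u\in K\}$.
\begin{itemize}
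\item \emph{Brenier \cite{Bre}, McCann \cite{McC}.} If $Y,Z\subset\R^d$ are compact with positive volume, there is a convex $\psi\colon\R^d\to\R$ whose gradient carries the uniform distribution on $Y$ to the uniform distribution on $Z$. Its Alexandrov Hessian has determinant $|Z|/|Y|$ almost everywhere on $Y$.
\item \emph{Brunn--Minkowski and Blaschke--Santal\'o \cite{Sch}.} A compact set $Y$ satisfies $|Y|\le|\frac12(Y-Y)|$. A convex body $K=-K$ satisfies $|K||K^\circ|\le\omega_d^2$.
\end{itemize}

\begin{lemma}\label{rect}
Let $Y,Z\subset\R^d$ be compact, with $\ip{p-p'}{x-x'}\le4\eps$ for all $x,x'\in Y$ and $p,p'\in Z$. Then $|Y||Z|\le\omega_d^2\eps^d$.
\end{lemma}
\begin{proof}
We may assume $|Y|>0$. The convex hull $K$ of $\frac12(Y-Y)$ is a symmetric convex body, and $\frac12(Z-Z)\subset\eps K^\circ$. Hence $|Y||Z|\le\eps^d|K||K^\circ|\le\omega_d^2\eps^d$.
\end{proof}

\begin{theorem}\label{lower}
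Let $X,P\subset\R^d$ be compact with positive volume. Then $N(X,P,\eps)\ge\frac12V(\eps)$ for every $\eps>0$. Consequently, $\delta_k(\K(X,P))\ge2^{-2/d}\eps_k$ for every $k$.
\end{theorem}
\begin{proof}
Since $V$ is continuous, it suffices to show that $k\ge\frac12V(\eps)$ for a basis of size $k$ with error strictly less than $\eps$. Put $\sigma=1/V(\eps)$. We may assume that $\sigma<1$ and, by Lemma~\ref{props}(b), that the $\phi_j$ are continuous.

Let $\mu$ and $\nu$ be the uniform distributions on $X$ and $P$. Choose a convex $\psi$ such that $-\nabla\psi$ carries $\mu$ to $\nu$. Define continuous functions on $X$ and on $P$ by
\[
a_j(x)=\phi_j(x)+\psi(x),\qquad b_j(p)=\phi_j^*(p)+\psi^*(-p).
\]

\emph{Step 1: sublevel sets of $a_j$ and $b_j$ cannot both be large.} For $x,x'\in X$ and $p,p'\in P$, add the four inequalities
\begin{align*}
\phi_j(x)+\phi_j^*(p)&\ge\ip px, & \psi(x)+\psi^*(-p')&\ge-\ip{p'}x,\\
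\phi_j(x')+\phi_j^*(p')&\ge\ip{p'}{x'}, & \psi(x')+\psi^*(-p)&\ge-\ip p{x'}.
\end{align*}
The result is
\[
a_j(x)+a_j(x')+b_j(p)+b_j(p')\ge\ip{p-p'}{x-x'}.
\]
For every $t\in\R$, Lemma~\ref{rect} therefore applies to $\{a_j\le t\}$ and $\{b_j\le2\eps-t\}$. It gives
\begin{align}\label{product}
\mu(a_j\le t)\ \nu(b_j\le2\eps-t)\le\sigma^2 .
\end{align}

\emph{Step 2: a threshold at which both are small.} Let $t_j=\sup\{t:\mu(a_j\le t)\le\sigma\}$. This is finite because $a_j$ is bounded and $\sigma<1$. By its definition, $\mu(a_j<t_j)\le\sigma$. For $t>t_j$ the first factor in \eqref{product} exceeds $\sigma$, so the second is at most $\sigma$. Letting $t$ decrease to $t_j$ gives $\nu(b_j<2\eps-t_j)\le\sigma$.

\emph{Step 3: these sets cover the transport graph.} Draw $x$ from $\mu$ and put $p=-\nabla\psi(x)$. Then $p$ has law $\nu$, and $\psi(x)+\psi^*(-p)=-\ip px$ almost surely. By Lemma~\ref{gap}, some $j$ satisfies
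\[
a_j(x)+b_j(p)=G_{\phi_j}(x,p)<2\eps .
\]
For this $j$, either $a_j(x)<t_j$ or $b_j(p)<2\eps-t_j$. A union bound over these $2k$ events gives $1\le2k\sigma$.
\end{proof}

\section{Finding a Near-Optimal Basis}\label{basis}
Let $\theta_d$ be the least density of a covering of $\R^d$ by equal balls. For a convex body $W$ and an ellipsoid $\El$ we have (\cite{KT})
\begin{align}\label{theta}
\cov(W,t\El)=(\theta_d+o(1))\frac{|W|}{|t\El|}\qquad\text{as }t\to0 .
\end{align}
Here $\theta_1=1$, and $\theta_d\le d\ln d+d\ln\ln d+5d$ for $d\ge3$ \cite{Rog57}.

For convex bodies $X$ and $P$, the quadratic basis of Lemma~\ref{props}(d) thus has size
\begin{align}\label{quadcount}
(\theta_d+o(1))\frac{|P-AX|}{\omega_d(4\eps)^{d/2}\sqrt{\det A}} .
\end{align}
This is $(\theta_d+o(1))V(\eps)$ if $-AX$ is a translate of $P$. Otherwise it is larger, by the equality case of the Brunn--Minkowski inequality.

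We make two changes. First, we replace $\frac12\ip{Ax}x$ by a transport potential $\psi$, so that the set to be covered is always $2P$. The covering ellipsoids then change shape from state to state, while the Monge--Amp\`ere equation keeps their volume bounded below. Second, we use a different covering on each small cube of states, and let one basis function serve all cubes at once.

\subsection{The transport potential}
\begin{lemma}\label{pot}
Let $X$ be compact with positive volume, let $P$ be a convex body, and let $\eta\in(0,1)$. There is a smooth convex $\psi\colon\R^d\to\R$ with the following property. For every sufficiently fine cubic grid, and every closed cell $Q_a$ that meets $X$, there is a positive definite matrix $A_a$ such that
\begin{align}\label{potprop}
-\nabla\psi(Q_a)\subset P,\qquad\nabla^2\psi\succeq A_a\text{ on }Q_a,\qquad\det A_a\ge(1-\eta)\frac{|P|}{|X|}.
\end{align}
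\end{lemma}
\begin{proof}
Choose $\rho>0$ such that $\lambda=|P|/|X+2\rho B|$ exceeds $(1-\eta)|P|/|X|$. Let $\psi_0$ be the Brenier potential from $X+2\rho B$ to $-P$. Let $\psi$ be its convolution with a smooth probability density supported in $\rho B$.

Let $x\in X+\rho B$. The vector $-\nabla\psi(x)$ is an average of points of $P$, so it lies in $P$. The distributional Hessian of $\psi_0$ is its Alexandrov Hessian plus a positive semidefinite singular part. Hence $\nabla^2\psi(x)$ dominates an average of positive definite matrices of determinant $\lambda$. Since $\det^{1/d}$ is monotone and concave on such matrices, $\det\nabla^2\psi(x)\ge\lambda$.

On the compact set $X+\rho B$, the Hessian of $\psi$ is thus uniformly continuous and uniformly positive definite. Pick $\kappa\in(0,1)$ with $\kappa^d\lambda\ge(1-\eta)|P|/|X|$. On a fine enough grid, we can take $A_a$ to be $\kappa$ times the Hessian at the centre of $Q_a$.
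\end{proof}

Fix such a grid, and let $Q_1,\dots,Q_n$ be the cells that meet $X$. For $\tau\in(0,1)$, let $Q_a'$ be $Q_a$ shrunk about its centre by the factor $1-\tau$, and let $X'=\bigcup_aQ_a'$. The Bregman divergence $B_\psi(x',x)=\psi(x')-\psi(x)-\ip{\nabla\psi(x)}{x'-x}$ satisfies, for some $\beta>0$,
\begin{align}\label{breg}
B_\psi(x',x)\ge
\begin{cases}
\frac12\ip{A_a(x'-x)}{x'-x} & \text{if }x,x'\in Q_a',\\[2pt]
\beta & \text{if }x\in Q_a',\ x'\in Q_b',\ a\ne b .
\end{cases}
\end{align}
The first case follows from \eqref{potprop}. For the second, $B_\psi(x',x)>0$ whenever $x'\ne x$, because $\psi$ is convex and its Hessian at $x$ is positive definite. The cubes $Q'_a$ are compact and disjoint, which gives a uniform bound.

\subsection{The basis}
Choose $\zeta>0$ with $4\zeta\max_{x\in X'}\|x\|_2\le\beta$. Cover $2P$ by finitely many cubes $W$ of diameter at most $\zeta$ and of total volume at most $(1+\eta)|2P|$. None of these choices depends on $\eps$. The basis for accuracy $\eps$ is built as follows.
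\begin{enumerate}
\item For each $W$, let $n_W=\max_a\cov(W,\El_{A_a})$.
\item For each $W$ and $a$, list the centres of a smallest covering of $W$ by translates of $\El_{A_a}$ as $q_{W,1,a},\dots,q_{W,n_W,a}$, repeating centres if necessary.
\item For each $W$ and $i\le n_W$, define one basis function on $X'$ by
\begin{align}\label{thebasis}
\phi_{W,i}(x)=\psi(x)+\ip{q_{W,i,a}}x\qquad\text{for }x\in Q_a'.
\end{align}
\end{enumerate}
For this basis, the coefficients in \eqref{proj} are obtained from the Fenchel transforms of $\psi-J$ on the cubes $Q'_a$.

\begin{lemma}\label{works}
For all sufficiently small $\eps$, the basis \eqref{thebasis} has error at most $\eps$ on $\K(X',P)$. As $\eps\to0$, its size is at most $(1+\eta)(1-\eta)^{-1/2}(\theta_d+o(1))V(\eps)$.
\end{lemma}
\begin{proof}
Let $\eps$ be so small that every $\El_{A_a}$ lies in $\zeta B$. Each ellipsoid of a smallest covering of $W$ meets $W$. Hence each $q_{W,i,a}$ is within $2\zeta$ of every point of $W$.

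Take $x\in Q_a'$ and $p\in P$. By \eqref{potprop}, the vector $v=p-\nabla\psi(x)$ lies in $P+P=2P$, and so in some $W$. Choose $i$ such that $q=q_{W,i,a}$ has $v-q\in\El_{A_a}$, and write $\phi=\phi_{W,i}$. For $x'\in Q_b'$ and $q'=q_{W,i,b}$,
\begin{align}\label{diff}
\ip p{x'-x}-\phi(x')+\phi(x)=-B_\psi(x',x)+\ip{v-q'}{x'}-\ip{v-q}x .
\end{align}
If $b\ne a$, the right side is at most $-\beta+4\zeta\max_{y\in X'}\|y\|_2\le0$. If $b=a$, put $h=x'-x$. The right side is then at most
\[
-\tfrac12\ip{A_ah}h+\ip{v-q}h\le\tfrac12\ip{A_a^{-1}(v-q)}{v-q}\le2\eps .
\]
The supremum of \eqref{diff} over $x'\in X'$ is $G_\phi(x,p)$. Lemma~\ref{gap} now bounds the error by $\eps$.

We have $|\El_{A_a}|=\omega_d(4\eps)^{d/2}\sqrt{\det A_a}$. There are finitely many pairs $(W,a)$, so \eqref{theta} and \eqref{potprop} give
\[
\sum_Wn_W\le(\theta_d+o(1))\frac{(1+\eta)\,2^d|P|}{\omega_d(4\eps)^{d/2}\sqrt{(1-\eta)|P|/|X|}}=\frac{1+\eta}{\sqrt{1-\eta}}(\theta_d+o(1))V(\eps).\qedhere
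\]
\end{proof}

\begin{theorem}\label{upper}
Let $X$ be compact with positive volume and let $P$ be a convex body. Then
\[
\limsup_{\eps\to0}\frac{N(X,P,\eps)}{V(\eps)}\le\theta_d .
\]
Consequently, $\delta_k(\K(X,P))\le(\theta_d^{2/d}+o(1))\eps_k$ as $k\to\infty$.
\end{theorem}
\begin{proof}
It remains to handle the margins $Q_a\setminus Q_a'$. They are covered by $2dn$ boxes $Y$ parallel to the axes, each of volume at most $\tau|Q_1|$. Let $P'\supset P$ be a cube parallel to the axes. For each $Y$, choose a positive diagonal matrix $A$ such that $-AY$ is a translate of $P'$. By \eqref{quadcount},
\[
N(Y,P,\eps)\le N(Y,P',\eps)\le(\theta_d+o(1))\frac{\sqrt{\tau|Q_1||P'|}}{\omega_d\,\eps^{d/2}} .
\]
Lemma~\ref{props}(a) and Lemma~\ref{works} give
\[
\limsup_{\eps\to0}\frac{N(X,P,\eps)}{V(\eps)}\le\theta_d\left(\frac{1+\eta}{\sqrt{1-\eta}}+2dn\sqrt{\frac{\tau|Q_1||P'|}{|X||P|}}\right).
\]
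The grid was fixed before $\tau$. Let $\tau\to0$, and then let $\eta\to0$. For the last claim, take any $\theta>\theta_d$ and put $\eps=\theta^{2/d}\eps_k$. Then $N(X,P,\eps)\le\theta V(\eps)=k$ for all large $k$.
\end{proof}

Corollary~\ref{minimax} and Theorems~\ref{lower} and~\ref{upper} together prove \eqref{main}.

\section{Comparison of Architectures}\label{compare}
In this section $X$ and $P$ are convex bodies.

\subsection{Schemes with a continuous encoder}
We first show that giving up nonexpansiveness gains little on the concave class. The proof uses the Borsuk--Ulam argument of \cite{DHM} with the potential of Lemma~\ref{pot}.

\begin{theorem}\label{cont}
Every scheme with $k$ parameters and a continuous encoder has $\err(R,\K(X,P))\ge(\frac14-o(1))\eps_k$ as $k\to\infty$. The decoder is arbitrary, and the $o(1)$ term does not depend on the scheme.
\end{theorem}
\begin{proof}
Fix $\kappa\in(0,1)$. We use the setting of \eqref{breg}, with a grid so fine that the cells contained in $X$ have total volume at least $(1-\eta)|X|$. Let $\eps\le\beta/2$. For each such cell, choose a maximal subset of $Q_a'$ whose nonzero differences $h$ satisfy $\ip{A_ah}h\ge4\eps$. By maximality, it has at least $|Q_a'|\sqrt{\det A_a}/(\omega_d(4\eps)^{d/2})$ points. If $\eta$ and $\tau$ are small enough, we obtain points $x_1,\dots,x_M\in X$ with $M\ge\kappa V(4\eps)$. By \eqref{breg}, $B_\psi(x_l,x_i)\ge2\eps$ whenever $l\ne i$.

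For $t\in[-\eps,\eps]^M$, put
\[
J_t(x)=\min_i\big(-\psi(x_i)-\ip{\nabla\psi(x_i)}{x-x_i}+t_i\big).
\]
This function lies in $\K(X,P)$ and depends continuously on $t$. At $x_l$, the $i$th term equals $-\psi(x_l)+B_\psi(x_l,x_i)+t_i$. Hence $J_t(x_l)=-\psi(x_l)+t_l$.

If $k<M$, the Borsuk--Ulam theorem gives a point $t$ on the boundary of the cube with $EJ_t=EJ_{-t}$. These two functions are at distance at least $2\eps$, so the error on one of them is at least $\eps$. For large $k$ we may choose $\eps$ with $\kappa V(4\eps)=k+1$. This gives $\eps=\frac14(\kappa k/(k+1))^{2/d}\eps_k$, and $\kappa$ is arbitrary.
\end{proof}

The theorem applies to best approximation from any $k$-dimensional linear subspace, because a partition of unity gives a continuous choice of coefficients that is arbitrarily close to best. By Lemma~\ref{fixed}, these schemes also have $\adp(R,\K(X,P))\ge(\frac14-o(1))\eps_k/(1-\alpha)$.

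\subsection{Aggregation and interpolation}
We write $u\approx v$ if $C^{-d}\le u/v\le C^d$ for an absolute constant $C$. Milman's theorem (\cite{Mil,MP}) states that every convex body $K\subset\R^d$ has a centred ellipsoid $\El_K$ with $\cov(K,\El_K)\approx1$ and $\cov(\El_K,K)\approx1$. If $K=-K$, the ellipsoid can be chosen so that the same holds for $K^\circ$ and $\El_K^\circ$.

The two ellipsoids $\El_X$ and $\El_P$ can be made equal. Write $\El_X=UB$ and $\El_P=U'B$. Take a singular value decomposition $U'^\top U=O_1\Lambda^2O_2^\top$ with $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ positive. Then $L=\Lambda O_2^\top U^{-1}$ satisfies
\begin{align}\label{position}
L\El_X=L^{-\top}\El_P=\Lambda B .
\end{align}

Now let $P=-P$, and define the norm $\|x\|_P=\max_{p\in P}\ip px$, whose unit ball is $P^\circ$. Then $\K(X,P)$ is the class of concave functions on $X$ that are $1$-Lipschitz in this norm. Let $N_{\rm lin}(X,P,\eps)$ be the least number of parameters of a nonexpansive scheme that has linear $E$ and $D$ and error at most $\eps$ on this class.

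\begin{theorem}\label{sqrt}
For every $d$, all convex bodies $X$ and $P=-P$, and every $\eps>0$,
\[
N(X,P,\eps)^2\ \approx\ \cov(X,\eps P^\circ)\ \approx\ N_{\rm lin}(X,P,\eps).
\]
\end{theorem}
\begin{proof}
We use two standard volume estimates. For a symmetric convex body $K$, we have $\cov(tK,K)\le(1+2t)^d$. For positive numbers $c_i$, the number $\cov(\mathrm{diag}(c)B,B)$ lies between $\prod_i\max(1,c_i)$ and $3^d\prod_i\max(1,c_i)$.

\emph{The first relation.} By Milman's theorem, Lemma~\ref{props}(a) and \eqref{position},
\[
N(X,P,\eps)\approx N(\Lambda B,\Lambda B,\eps),\qquad
\cov(X,\eps P^\circ)\approx\cov(\Lambda B,\eps\Lambda^{-1}B)\approx\prod_i\max(1,\lambda_i^2/\eps).
\]
Apply Lemma~\ref{props}(c) to the pairs $(x,-x)$, and Lemma~\ref{props}(d) with $A=I$. This gives
\[
\cov(\Lambda B,2\sqrt\eps B)\le N(\Lambda B,\Lambda B,\eps)\le\cov(\Lambda B,\sqrt\eps B).
\]
Both sides are $\approx\prod_i\max(1,\lambda_i/\sqrt\eps)$, which is the square root of the product above.

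\emph{The second relation.} Partition $X$ into at most $\cov(X,\frac\eps2P^\circ)$ cells of diameter at most $\eps$ in $\|\cdot\|_P$. Storing one value of $J$ from each cell is a linear nonexpansive scheme with error at most $\eps$.

Conversely, let $R$ be linear, of norm at most $1$ and rank at most $k$, with error at most $\eps$. The class contains all constants, so $R1=1$. If $0\le f\le1$, then $\|1-Rf\|_\infty\le1$, so $R$ preserves nonnegativity. Choose a maximal set $x_1,\dots,x_M\in X$ with pairwise distances above $6\eps$, so that $M\ge\cov(X,6\eps P^\circ)$. Put
\[
f_i(x)=\max\Big(0,\,1-\frac{\|x-x_i\|_P}{3\eps}\Big).
\]
The function $-\|\cdot-x_i\|_P$ lies in the class, so its image under $R$ is at least $-\eps$ at $x_i$. Hence $(Rf_i)(x_i)\ge2/3$. Since $\sum_lf_l\le1$, the nonnegative matrix $((Rf_l)(x_i))_{i,l}$ has row sums at most $1$. It is therefore strictly diagonally dominant, and $k\ge M$. By the first volume estimate, the covering numbers at radii $\eps/2$, $\eps$ and $6\eps$ agree up to factors $C^d$.
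\end{proof}

For example, let $X$ be the unit ball of the norm and let $\eps\le1$. Whatever the norm, $N\approx\eps^{-d/2}$ and $N_{\rm lin}\approx\eps^{-d}$.

\subsection{Where conventional bases do better}
Theorem~\ref{universal} needs closure under infima. The linear functions $\ip p\cdot$ are represented exactly by $d$ conventional features. Yet by Lemma~\ref{gap} they are as hard for a $\minp$ basis as all of $\K(X,P)$. The next result shows that this difficulty occurs at almost all states and slopes.

\begin{proposition}\label{typical}
There is an absolute constant $c>0$ with the following property. Let $\Phi$ be any basis of size $k$, and let $J_p=\ip p\cdot$. Then $(\Pi_MJ_p-J_p)(x)>c\,\eps_k$ for all $(x,p)\in X\times P$ outside a set of volume at most $2^{-d}|X||P|$.
\end{proposition}
\begin{proof}
By Lemma~\ref{props}(b), we may take the basis continuous. The map $(x,p)\mapsto(Lx,L^{-\top}p)$ preserves volume and gaps, so by \eqref{position} we may assume $\El_X=\El_P$. Milman's theorem then gives $|X+P|\le C^d\sqrt{|X||P|}$.

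Slice the set $\{G_{\phi_j}\le2\eps\}$ according to the value of $x+p$. By Lemma~\ref{props}(c), the points $x$ of one slice lie in a ball of radius $2\sqrt\eps$. The union of these sets over $j$ therefore has volume at most
\[
k\,|X+P|\,\omega_d(4\eps)^{d/2}\le(2C)^d(\eps/\eps_k)^{d/2}\,|X||P| .
\]
Take $\eps=\eps_k/(4C)^2$.
\end{proof}

Additional smoothness does not improve the rate of a $\minp$ basis either.

\begin{proposition}\label{saturation}
Let $\K=\{J_y:y\in Y\}$ be a family of bounded functions on $X$, with $Y\subset\R^m$. Suppose that $(x,y)\mapsto J_y(x)$ is $C^2$ near an interior point of $X\times Y$, and that its mixed Hessian there has rank $\varkappa\ge1$. Then there is $c>0$, depending on the family, such that $\delta_k(\K)\ge c\,k^{-2/\varkappa}$ for all $k$.
\end{proposition}
\begin{proof}
Restrict $x$ and $y$ to $\varkappa$-dimensional affine subspaces through the point, with coordinates $u$ and $w$ in which the mixed Hessian at the origin is $-I$. Call the resulting function $F(u,w)$. Integrating the mixed Hessian gives, for $u,u'$ in a small ball,
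\[
F(u,u')+F(u',u)-F(u,u)-F(u',u')\ge\tfrac12\|u-u'\|_2^2 .
\]
Take a basis with error $\eps$, and let $r_j(w)$ be the $j$th coefficient in \eqref{proj} of the function with parameter $w$. Then $\phi_j(u)+r_j(w)\ge F(u,w)$ always. For each $u$, some $j$ has $\phi_j(u)+r_j(u)\le F(u,u)+2\eps$. If $u$ and $u'$ share this $j$, the left side of the display is at most $4\eps$. The ball is thus covered by $k$ sets of diameter at most $\sqrt{8\eps}$, and a volume comparison gives the claim.
\end{proof}

\section{Conclusion}\label{concl}
On inf-closed classes of value functions, the $\minp$ projection of \cite{LB}, shifted by a constant, is minimax optimal among nonexpansive schemes with the same number of parameters. For concave functions its best error is governed by the product of the volumes of the state set and the slope set. A transport potential with linear tilts attains this error, for large $k$, up to a factor $(2\theta_d)^{2/d}$. For concave Lipschitz functions the gain over aggregation and interpolation is a square root, up to a factor $C^d$. No choice of basis removes the exponential dependence on the dimension.

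Several questions remain. We have the exact constant only for intervals, and for $d\ge2$ we do not know whether $\delta_k/\eps_k$ has a limit that is independent of the bodies. The construction of section~\ref{basis} is asymptotic, and we have not bounded the cost of computing it. Finally, our optimality statements concern the error in the value function, for schemes fixed before the MDP is seen. The best basis for the loss of the greedy policy, and the gain from adapting the basis to the MDP, are open.

\end{document}
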